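\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\Efl}{E_{\rm fl}}
\newcommand{\Ebi}{E_{\rm bi}}
\newcommand{\fll}{f_{\lambda\lambda}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{On the recovery of eigencurves of bivariate matrix pencils\\ from their critical values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigencurves $\det(A+\lambda B+\mu C)=0$ of a generic $n\times n$ pencil have $n(n-1)$ zero-group-velocity (ZGV) points, where $\mu'(\lambda)=0$. We study the inverse problem in which only the $\mu$-coordinates of these points, the critical values, are given. We prove that for $n\ge5$ they determine the eigencurves of a generic pencil up to the unavoidable substitutions $\lambda\mapsto\alpha\lambda+\beta\mu+\gamma$. In other words, the plane Hurwitz number equals one in every degree $n\ge 5$, in contrast to the known values $40$ and $120$ in degrees three and four. More generally, for $n\ge5$ a generic irreducible curve of degree $n$ with $\delta$ nodes is determined in this sense, among such curves, if and only if $\delta<(n-2)(n-3)/2$. This is precisely the range in which there are more critical values than parameters.

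For smooth curves we give an algorithm that recovers the curve from the critical values together with their first-order sensitivities. As applications we extend the uniqueness to generic matrix polynomials of degree $m\ge2$ in $\lambda$ with $m(n-2)\ge3$, and we construct open sets of Hermitian pencils for which all critical values are real.
\end{abstract}

\section{Introduction}

Let $A,B,C\in\CC^{n\times n}$, where $B$ is nonsingular. The eigencurves of the problem
\begin{equation}\label{eq:ABC}
(A+\lambda B+\mu C)x=0
\end{equation}
form the zero set of
\[
f(\lambda,\mu)=\det(A+\lambda B+\mu C)/\det B .
\]
This polynomial lies in the affine space $\cF$ of polynomials of total degree $n$ with coefficient $1$ at $\lambda^n$, and every member of $\cF$ comes from a pencil \cite{Dixon,Beauville00}. We identify $f$ with its curve. In the terminology of Plestenjak \cite{Plestenjak}, the solutions of $f=f_\lambda=0$ are the \emph{2D points}, and those with $f_\mu\ne0$ are the \emph{ZGV points}. At a ZGV point an eigencurve $\mu(\lambda)$ is stationary. It is shown in \cite{Plestenjak} that a generic pencil has $n(n-1)$ ZGV points, and methods are given that compute all of them.

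In elastodynamics $\lambda$ is a wavenumber and $\mu$ is a squared frequency. A ZGV point shows up as a sharp resonance, and measured resonance frequencies are used to characterize the waveguide \cite{CPR,KPGP}. Such a measurement gives the $\mu$-coordinate of the point, but not its $\lambda$-coordinate. This raises the question of how much the $\mu$-coordinates alone say about the eigencurves.

\begin{definition}
The \emph{critical values} of $f\in\cF$ are the $\mu$-coordinates of its ZGV points. We call $f,\tilde f\in\cF$ \emph{equivalent} if $\tilde f(\lambda,\mu)=\alpha^{-n}f(\alpha\lambda+\beta\mu+\gamma,\mu)$ for some $\alpha\ne0$ and $\beta,\gamma\in\CC$.
\end{definition}

Equivalent curves have the same critical values, so the equivalence class is the most that we can hope to recover. Eigencurves can also cross, and the crossings are 2D points that are not ZGV points. We allow any number of them.

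\begin{definition}\label{def:V}
For $0\le\delta\le(n-1)(n-2)/2$, let $V_\delta$ be the set of irreducible $f\in\cF$ with the following properties: the curve has $n$ distinct points at infinity, its singular points are $\delta$ nodes, $\fll\ne0$ at all 2D points, and the ZGV points have distinct $\mu$-coordinates.
\end{definition}

The set $V_\delta$ is an irreducible variety (see Section~\ref{sec:aux}), and \emph{generic} always means outside a proper algebraic subset. A generic pencil gives $f\in V_0$. A curve in $V_\delta$ has $N=n(n-1)-2\delta$ critical values, while its equivalence class depends on $n(n+3)/2-\delta-3$ parameters. The first number exceeds the second by $\kappa-\delta$, where
\[
\kappa=\tfrac12(n-2)(n-3).
\]
Our main result says that for $n\ge5$ any positive excess is enough.

\begin{theorem}\label{thm:main}
Let $n\ge5$ and $0\le\delta<\kappa$. For a generic $f\in V_\delta$, every $\tilde f\in V_\delta$ with the same critical values is equivalent to $f$.

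In particular, the $n(n-1)$ critical values of a generic pencil \eqref{eq:ABC} of size $n\ge5$ determine its eigencurves up to equivalence, among all $n\times n$ pencils with nonsingular $B$.
\end{theorem}

Neither restriction can be relaxed, see Example~\ref{ex:quartic} and Remark~\ref{rem:sharp}. The theorem uses all critical values, including the nonreal ones, and it concerns the curve and not the matrices.

The case $\delta=0$ is a known problem in algebraic geometry. The critical values are the branch points of the projection $(\lambda,\mu)\mapsto\mu$. The number of classes of smooth curves that share them with a generic curve is the \emph{plane Hurwitz number} $\mathfrak h_n$. The value $\mathfrak h_3=40$ goes back to Clebsch, and $\mathfrak h_4=120$ is due to Vakil \cite{Vakil}. Ongaro and Shapiro \cite{OS} raised the problem for larger $n$. Agostini et al.\ \cite{Agostini} gave recovery algorithms for cubics and quartics, and they list $40$ and $120$ as the only known nontrivial values. Ongaro and Shapiro also define such numbers for singular curves of geometric genus $g$; for related counts see \cite{BS}. To our knowledge, no value was known for $n\ge5$ and $g\ge n-1$. Theorem~\ref{thm:main} says that all these numbers equal one when the center of projection is not on the curve. In particular, $\mathfrak h_n=1$ for $n\ge5$.

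We start from the principle behind the generic Torelli theorems of Griffiths and Donagi \cite{Donagi}: two preimages of a generic point give the same tangent space to the image. We describe this tangent space by the Euler--Jacobi formula. For $\delta=0$ the curve can be read off from it by linear algebra. This is not available when $\delta$ is close to $\kappa$, where there may be just one linear relation. There we use the tangent space to tell apart the three ways in which two critical values can collide. We then degenerate the curve into lines, as Severi did, and apply Whitney's theorem on line graphs. Comparing two covers through the singularities of their common branch locus is an idea from the work on Chisini's conjecture \cite{Kulikov}. Whitney-type theorems play a similar role in the recovery of point sets from unlabeled distances \cite{GTT}.

Section~\ref{sec:prop} describes the sensitivity of the critical values, and Section~\ref{sec:aux} collects the tools on nodal curves, covers and graphs. Section~\ref{sec:smooth} treats smooth curves and gives the algorithm. The general case of Theorem~\ref{thm:main} is proved in Section~\ref{sec:nodal}, with two genericity statements deferred to the appendix. Section~\ref{sec:appl} contains applications to Hermitian pencils and matrix polynomials.

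\section{Main properties}\label{sec:prop}

We write $\cP_k$ for the space of polynomials in $\lambda,\mu$ of degree at most $k$. Note that $\kappa=\dim\cP_{n-4}$. The lines $\mu=\text{const}$ are called \emph{horizontal}.

For $f\in V_\delta$ the curves $f=0$ and $f_\lambda=0$ do not meet at infinity. They meet with multiplicity two at a node, and transversally at a ZGV point, where their Jacobian is $-f_\mu\fll\ne0$. By B\'ezout's theorem there are thus $N=n(n-1)-2\delta$ ZGV points $p_i=(\lambda_i,\mu_i)$.

Conversely, suppose that $\tilde f\in\cF$ has $n(n-1)$ distinct critical values. Its ZGV points are isolated solutions of $\tilde f=\tilde f_\lambda=0$ and exhaust the B\'ezout number, so $\tilde f\in V_0$. Hence the second part of Theorem~\ref{thm:main} follows from the first.

Let $\Phi(f)\in\CC^N$ be the coefficient vector of $\prod_i(\mu-\mu_i)$. Near $\Phi(f)$ the roots are local coordinates. In these coordinates, let $T(f)\subset\CC^N$ be the image of the differential of $\Phi:V_\delta\to\CC^N$. So $T(f)$ consists of the possible first-order changes of $(\mu_1,\dots,\mu_N)$, and it depends only on the class of $f$.

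\begin{lemma}\label{lem:T}
For $f\in V_\delta$,
\[
T(f)=\Big\{\big(u(p_i)/f_\mu(p_i)\big)_{i=1}^N:\ u\in\cP_n,\ u=0\text{ at the nodes}\Big\}.
\]
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:severi}a), the tangent vectors to $V_\delta$ are the polynomials $u\in\cP_n$ without a term $\lambda^n$ that vanish at the nodes. Adding a multiple of $f$ to $u$ does not change the values $u(p_i)$, so the condition on $\lambda^n$ can be dropped. Differentiating $f(p_i)=0$ in the direction $u$ and using $f_\lambda(p_i)=0$ gives $f_\mu(p_i)\dot\mu_i+u(p_i)=0$.
\end{proof}

The sensitivities satisfy the following linear relations.

\begin{lemma}\label{lem:EJ}
Let $f\in V_\delta$, and let $h\in\cP_{n-4}$ vanish at the nodes. Then the vector
\[
w(h)=\big(h(p_i)/\fll(p_i)\big)_{i=1}^N
\]
satisfies $w(h)^Tv=0$ for all $v\in T(f)$.
\end{lemma}

\begin{proof}
Take $u$ as in Lemma~\ref{lem:T}. Since $\deg(uh)\le n+(n-1)-3$, the Euler--Jacobi theorem \cite[Ch.~5]{GH} says that the residues of $uh\,d\lambda\wedge d\mu/(ff_\lambda)$ add up to zero. At a node the local ideal $(f,f_\lambda)$ has codimension two, so it contains the square of the maximal ideal. It therefore contains $uh$, and the residue vanishes. The residue at $p_i$ is $-u(p_i)h(p_i)/(f_\mu\fll)(p_i)$.
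\end{proof}

Generically, the critical values determine their own sensitivities.

\begin{lemma}\label{lem:sard}
There is a nonempty Zariski open set $V_\delta^\circ\subset V_\delta$ such that $T(\tilde f)=T(f)$ whenever $f\in V_\delta^\circ$ and $\tilde f\in V_\delta$ have the same critical values, numbered in the same order.
\end{lemma}

\begin{proof}
The variety $V_\delta$ is smooth and irreducible. Let $Y$ be the closure of $\Phi(V_\delta)$. By generic smoothness \cite[Cor.~III.10.7]{Hartshorne}, there is a smooth dense open set $Y^\circ\subset Y$ such that $\Phi:V_\delta\to Y$ is a submersion at every point of $V_\delta^\circ=\Phi^{-1}(Y^\circ)$. Both spaces are then the tangent space of $Y$ at $\Phi(f)$.
\end{proof}

\begin{example}\label{ex:quartic}
For $n=4$ and $\delta=0$ there is one relation, $\sum_i\dot\mu_i/\fll(p_i)=0$, but generically $120$ classes share their critical values \cite{Vakil}. The following coincidence is special to quartics. On a horizontal bitangent we have $f=(\lambda-\lambda_1)^2(\lambda-\lambda_2)^2$, so $\fll(p_1)=\fll(p_2)$. Two coefficients of the relation also become equal when two ZGV points merge into a node. Thus the relation does not distinguish a bitangent from a node. We will see that for $n\ge5$ the relations do distinguish them.
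\end{example}

\section{Auxiliary results}\label{sec:aux}

A curve in $V_\delta$ has geometric genus $g=(n-1)(n-2)/2-\delta$, so $N=2n+2g-2$. The condition $\delta<\kappa$ is the same as $g\ge n-1$. We use the following known results. Part a) is due to Severi, see \cite{HM}, and part b) to Harris \cite{Harris}. In part c) the dimension is from \cite[Sec.~2]{CH} and the irreducibility is from \cite{Zahariuc}. For part d) see \cite[App.~A]{ACGH}.

\begin{theorem}\label{thm:severi}\leavevmode
\begin{enumerate}
\item[a)] Let $f\in\cF$, possibly reducible, have $n$ distinct points at infinity, and let its singular points be nodes $q_1,\dots,q_s$. Near $f$ there are holomorphic functions $t_1,\dots,t_s$ on $\cF$, with linearly independent differentials $dt_j(u)=u(q_j)$, such that the node $q_j$ persists if $t_j=0$ and is smoothed otherwise.
\item[b)] The irreducible plane curves of degree $n$ with $\delta$ nodes and no other singularities form a smooth irreducible variety of dimension $3n+g-1$.
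\item[c)] Fix a line $L$ and a partition of $n$ into $k$ parts. Consider the reduced irreducible plane curves of degree $n$ and geometric genus $g$ for which the pullback of $L$ to the normalization has these multiplicities. If there are any, the closure of this family is irreducible of dimension $2n+g-1+k$.
\item[d)] Let $f\in\cF$ be irreducible and nodal, with $n$ distinct points at infinity. The holomorphic differentials on its normalization that vanish at the points at infinity are the forms $h\,d\mu/f_\lambda$, where $h\in\cP_{n-4}$ vanishes at the nodes.
\end{enumerate}
\end{theorem}

The set $V_\delta$ is a nonempty Zariski open part of the variety in b), because its remaining conditions hold in generic projective coordinates.

For an irreducible $f\in\cF$, let $X_f$ be the normalization of the projective curve, regarded as a cover of $\PP^1$ of degree $n$ by means of $\mu$. If $f\in V_\delta$, this is a \emph{simple cover}: it is connected, it is unbranched at $\infty$, and its monodromy at each of the $N$ branch points is a transposition. The branch points are the critical values.

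A cover is determined by its branch points and its monodromy up to conjugation. The simple covers form the Hurwitz space, an irreducible finite unramified cover of the space of $N$-element subsets of $\CC$, and $f\mapsto X_f$ is a morphism to it \cite{Fulton}.

We say that a finite set of points is \emph{independent} if it imposes linearly independent conditions on $\cP_{n-4}$.

\begin{lemma}\label{lem:cover}
Let $f$ be as in Theorem~\ref{thm:severi}d), with independent nodes. If $\tilde f\in\cF$ is irreducible and the covers $X_{\tilde f}$ and $X_f$ are isomorphic, then $\tilde f$ is equivalent to $f$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:severi}d) and the Riemann--Roch theorem, the functions on $X_f$ whose poles are bounded by those of $\mu$ form a space of dimension $n-g+1+(\kappa-\delta)=3$. It is spanned by $1,\lambda,\mu$, and it contains the coordinate $\tilde\lambda$ of $\tilde f$. So $\tilde\lambda=\alpha\lambda+\beta\mu+\gamma$, where $\alpha\neq0$ because $\tilde f$ is irreducible.
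\end{proof}

For $\delta\le\kappa$ the nodes of a generic $f\in V_\delta$ are independent, see Theorem~\ref{thm:generic}.

\begin{remark}\label{rem:sharp}
The equivalence classes of irreducible curves have dimension three. If $\delta>\kappa$, then $\dim V_\delta-3>N$, so generically infinitely many classes share their critical values. If $\delta=\kappa$, then $\dim V_\delta-3=N$, and by Lemma~\ref{lem:cover} the map from $V_\delta$ to the Hurwitz space is dominant. The number of classes is then the ordinary Hurwitz number, which is larger than one for $n\ge3$; cf.\ \cite{OS,BS}.
\end{remark}

We identify transpositions in $S_n$ with edges on $\{1,\dots,n\}$. Two of them are equal, \emph{adjacent} or \emph{disjoint}. Their product is then the identity, a 3-cycle or a double transposition, respectively.

\begin{lemma}\label{lem:graph}
Let $\Gamma$ be a connected graph on $\{1,\dots,n\}$, $n\ge5$, with all degrees at least three. Let $\tau$ assign to the edges of $\Gamma$ transpositions that generate a transitive subgroup of $S_n$. Suppose that adjacent edges never have disjoint images, and that disjoint edges never have adjacent images. Then there is $\pi\in S_n$ such that $\tau(ij)=(\pi(i)\ \pi(j))$ for all edges $ij$.
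\end{lemma}

\begin{proof}
Suppose that a fiber $M$ of $\tau$ contains two edges. By assumption, an edge outside $M$ meets either all edges of $M$ or none. If $ab,ac\in M$, there is an edge $bx$ with $x\notin\{a,c\}$. It meets $ab$ but not $ac$, so it lies in $M$. Thus $M$ always contains two disjoint edges, say $ab$ and $cd$.

An edge outside $M$ that meets an edge of $M$ must join $\{a,b\}$ to $\{c,d\}$. Since $\Gamma$ is connected, it follows that $M$ covers all vertices. By transitivity there is an edge $xy\notin M$. Then $x,y\in\{a,b,c,d\}$, and $xy$ meets all edges of $M$. Take a fifth vertex $z$. All edges at $z$ lie in $M$, so each of them ends at $x$ or $y$. This contradicts $\deg z\ge3$.

Hence $\tau$ is a bijection onto the edges of a connected graph on $n$ vertices, and it preserves adjacency in both directions. By Whitney's theorem \cite{Whitney}, such a bijection between connected graphs with at least five vertices is induced by an isomorphism.
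\end{proof}

\section{Eigencurves without crossings}\label{sec:smooth}

In this section $\delta=0$ and $N=n(n-1)$. The points $p_i$ form a transversal complete intersection. By Max Noether's theorem \cite[Ch.~5]{GH}, every $q\in\cP_k$ that vanishes at all of them has the form
\begin{equation}\label{eq:noether}
q=af+bf_\lambda,\qquad a\in\cP_{k-n},\quad b\in\cP_{k-n+1}.
\end{equation}
In particular, $q=0$ if $k\le n-2$. The next theorem needs no genericity assumption.

\begin{theorem}\label{thm:smooth}
Let $n\ge5$. If $f,\tilde f\in V_0$ have the same critical values and $T(f)=T(\tilde f)$, then they are equivalent.
\end{theorem}

\begin{proof}
Put $W_k=\{w(h):h\in\cP_k\}$, with $w(h)$ as in Lemma~\ref{lem:EJ}, and let $D=\operatorname{diag}(\mu_1,\dots,\mu_N)$. By \eqref{eq:noether}, the polynomials in $\cP_n$ that vanish at all $p_i$ form a space of dimension four. So the annihilator $T(f)^\perp$ has dimension
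\[
N-\tfrac12(n+1)(n+2)+4=\kappa=\dim W_{n-4}.
\]
Lemma~\ref{lem:EJ} now gives $T(f)^\perp=W_{n-4}$. We claim that
\begin{equation}\label{eq:descent}
W_{k-1}=\{w\in W_k:\ Dw\in W_k\},\qquad 1\le k\le n-4 .
\end{equation}
Indeed, if $Dw(h)=w(h')$ with $h,h'\in\cP_k$, then $\mu h-h'\in\cP_{n-3}$ vanishes at all $p_i$. It is therefore zero, and $h\in\cP_{k-1}$. The other inclusion is clear.

Hence the data determine $W_1$ and $W_0$. The space $W_0$ is spanned by $w(1)$, which has no zero entry. Dividing the vectors of $W_1$ entrywise by $w(1)$ gives the three-dimensional span of $(1)_i$, $(\mu_i)_i$ and $(\lambda_i)_i$. This span is the same for $\tilde f$, so $\tilde\lambda_i=\alpha\lambda_i+\beta\mu_i+\gamma$ with $\alpha\ne0$.

After an equivalence we may thus assume that the two curves have the same ZGV points. By \eqref{eq:noether}, $\tilde f_\lambda$ is a multiple of $f_\lambda$, and the leading coefficients agree. So $\tilde f-f$ is a polynomial in $\mu$ of degree at most $n$. It vanishes at $N>n$ distinct values, hence $\tilde f=f$.
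\end{proof}

Together with Lemma~\ref{lem:sard}, this proves Theorem~\ref{thm:main} for $\delta=0$. Since $\dim T(f)$ is constant on $V_0$, uniqueness in fact holds whenever $\Phi(f)$ is a nonsingular point of the closure of $\Phi(V_0)$. The proof gives the following method.

\medskip
\noindent\begin{minipage}{\textwidth}
\hrule\smallskip
\textbf{Algorithm 1: Recover $f\in V_0$, $n\ge5$, from critical values and sensitivities.}
\smallskip\hrule\smallskip
\textbf{Input:} $\mu_1,\dots,\mu_N$ and a basis of $T(f)$.\\
\textbf{Output:} A polynomial equivalent to $f$.\\[1mm]
\begin{tabular}{rl}
1:& Compute $W_{n-4}=T(f)^\perp$, and then $W_{n-5},\dots,W_0$ from \eqref{eq:descent}.\\
2:& Choose $0\ne w\in W_0$ and $z\in W_1\setminus\operatorname{span}(w,Dw)$, and set $\lambda_i=z_i/w_i$.\\
3:& Find the $q\in\cP_{n-1}$ with coefficient $n$ at $\lambda^{n-1}$ that vanishes at all $(\lambda_i,\mu_i)$.\\
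4:& Return $\int_0^\lambda q(s,\mu)\,ds+r(\mu)$, where $r$ has degree at most $n$ and is chosen\\
& so that the sum vanishes at all $(\lambda_i,\mu_i)$.
\end{tabular}
\smallskip\hrule
\end{minipage}
\medskip

For a generic pencil, $T(f)$ is spanned by the first-order shifts of the critical values under perturbations of $A,B,C$. Algorithm~1 needs these shifts as input, whereas Theorem~\ref{thm:main} does not.

\section{Eigencurves with crossings}\label{sec:nodal}

We now fix $n\ge5$ and $\delta<\kappa$, and write $V=V_\delta$. Consider the pairs $(f,X)$, where $f\in V$ and $X$ is a simple cover of degree $n$ whose branch points are the critical values of $f$. They form a finite unramified cover $\widehat V$ of $V$. The pairs $(f,X_f)$ form one of its connected components, the \emph{diagonal}.

We call a component $Z$ of $\widehat V$ \emph{planar} if the pairs of the form $(f,X_{\tilde f})$ with $\tilde f\in V$ are Zariski dense in $Z$. These pairs form a constructible set, so they then contain a dense open subset of $Z$. We will show that the diagonal is the only planar component.

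\subsection{Collisions of critical values}

Let $\cN$ be the set of pairs $(f,\Delta)$ of the following kind. The curve $f\in\cF$ is nodal, possibly reducible, has $n$ distinct points at infinity, and satisfies $\fll\ne0$ at its nodes. The set $\Delta$ consists of $\delta$ of the nodes, and the curve stays connected when they are removed. By Theorem~\ref{thm:severi}a), $\cN$ is a complex manifold of dimension $\dim V$, on which the nodes outside $\Delta$ can be smoothed independently.

By the critical values of $(f,\Delta)$ we mean the $N$ roots of
\[
\operatorname{disc}_\lambda(f)\Big/\prod_{q\in\Delta}(\mu-\mu(q))^2 .
\]
A node outside $\Delta$ contributes a double root. The subset of $\cN$ on which all roots are distinct is $V$, and its complement is an analytic hypersurface. So small connected open subsets of $\cN$ meet $V$ in connected sets, and paths in $\cN$ can be approximated by paths in $V$.

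A \emph{collision} is a point of $\cN$ with $f$ irreducible at which exactly two critical values coincide, say $\mu_1=\mu_2$. It is caused by an additional \emph{node}, by a \emph{flex} with a horizontal tangent, or by a horizontal \emph{bitangent}. The nearby collisions are of the same kind, and they form the hypersurface $(\mu_1-\mu_2)^2=0$.

\begin{lemma}\label{lem:persist}
Let $(f_0,\Delta)\in\cN$. Suppose that a horizontal line $L$ is an ordinary flex tangent, an ordinary bitangent, or an ordinary tangent that passes through a node outside $\Delta$. Suppose that the only other coincidences of critical values are the double roots given by the nodes outside $\Delta$. Then $(f_0,\Delta)$ is a limit of flex collisions in the first case, and of bitangent collisions in the other two cases.
\end{lemma}

\begin{proof}
Smooth the nodes outside $\Delta$ slightly, substitute $\mu+\varepsilon\lambda$ for $\mu$, and rescale to stay in $\cF$. We need the two critical values near $L$ to coincide. In the third case we need the value that belongs to the tangency to coincide with one of the two that belong to the node. Each of these conditions is the vanishing of a holomorphic function of $\varepsilon$. For $f_0$ itself this function has an isolated zero at $\varepsilon=0$, since $L$ is isolated among the lines of its kind. By Hurwitz's theorem, it has a zero near $0$ after any sufficiently small smoothing.
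\end{proof}

We also have to deal with limits that are not known in advance to be nodal. Consider the irreducible $f\in\cF$ for which $X_f$ is unbranched at $\infty$ and has $N-2$ simple branch points and one further branch point. Let $\Efl$ be the set of those for which the monodromy at this last point is a 3-cycle, and $\Ebi$ the set of those for which it is a double transposition. These curves have geometric genus $g$. We apply Theorem~\ref{thm:severi}c) with $k=n-2$ and let the horizontal line move. This shows that $\Efl$ and $\Ebi$, which are nonempty by the appendix, are irreducible of dimension $\dim V-1$.

\begin{definition}\label{def:good}
A curve $f\in\Efl\cup\Ebi$ is \emph{good} if the following holds.
\begin{enumerate}
\item[a)] It is nodal, has $n$ distinct points at infinity, and $\fll\neq0$ at the nodes.
\item[b)] Its nodes are independent.
\item[c)] There is $h\in\cP_{n-4}$ that vanishes at the nodes and satisfies $h(p)\ne0$ at the horizontal flex $p$, or $h(p_1)/\fll(p_1)\ne h(p_2)/\fll(p_2)$ at the two points of the horizontal bitangent, respectively.
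\end{enumerate}
\end{definition}

By Theorem~\ref{thm:generic}, generic members of $\Efl$ and $\Ebi$ are good. The three kinds of collisions can be recognized from the limit of the spaces $T(f)$. Below, $e_1,e_2$ are the first two standard basis vectors and $K=\{v\in\CC^N:v_1=v_2\}$.

\begin{lemma}\label{lem:limit}
Let $f^{(j)}\in V$ converge to a collision $f^{(0)}$ with $\mu_1=\mu_2$, and suppose that $T(f^{(j)})\to T_0$ in a Grassmannian.
\begin{enumerate}
\item[1)] If $f^{(0)}$ is a node collision, then $e_1-e_2\in T_0$.
\item[2)] If $f^{(0)}\in\Efl$ is good, then $T_0\subset K$.
\item[3)] If $f^{(0)}\in\Ebi$ is good, then $e_1-e_2\notin T_0$ and $T_0\not\subset K$.
\end{enumerate}
The three conclusions are mutually exclusive.
\end{lemma}

\begin{proof}
We omit the index $j$. At $p_3,\dots,p_N$, both $f_\mu$ and $\fll$ have nonzero limits.

1) Near the new node $q$, Weierstrass preparation gives
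\[
f=U_1\cdot\big((\lambda-a(\mu))^2-U_2\cdot(\mu-\mu_1)(\mu-\mu_2)\big),
\]
where $U_1,U_2$ converge to nonvanishing functions. So $f_\mu(p_1)\to0$ and $f_\mu(p_1)/f_\mu(p_2)\to-1$. By Theorem~\ref{thm:severi}a), we can choose $u\in\cP_n$ that vanishes at the nodes of $f$ and converges to a polynomial with value $1$ at $q$. The corresponding vector of Lemma~\ref{lem:T}, multiplied by $f_\mu(p_1)$, tends to $e_1-e_2$.

In the other two cases the nodes of $f$ converge to those of $f^{(0)}$. As these are independent, the polynomial $h$ of Definition~\ref{def:good} is a limit of polynomials $h'\in\cP_{n-4}$ that vanish at the nodes of $f$. By Lemma~\ref{lem:EJ}, every limit of multiples of $w(h')$ annihilates $T_0$.

2) Near the flex the curve is a graph $\mu=\varphi(\lambda)$. Here $\varphi'=U\cdot(\lambda-\lambda_1)(\lambda-\lambda_2)$, where $U$ converges to a nonvanishing function, and $\fll(p_i)=-f_\mu(p_i)\varphi''(\lambda_i)$. So $\fll(p_1)\to0$ and $\fll(p_1)/\fll(p_2)\to-1$. Hence $\fll(p_1)\,w(h')\to h(p)(e_1-e_2)$, and $T_0\subset K$.

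3) The vector $w(h')$ has a limit whose first two entries differ, so $e_1-e_2\notin T_0$. The choice $u=\lambda f_\mu$ in Lemma~\ref{lem:T} shows that $(\lambda_i)_i\in T(f)$. The limit of this vector is not in $K$, since the two points of tangency are distinct.
\end{proof}

The next lemma controls a curve about which we know only the critical values and the monodromy.

\begin{lemma}\label{lem:compact}
Suppose that the critical values of $f^{(j)}\in V$ converge to finite limits, of which exactly two coincide. Suppose that the monodromy of $X_{f^{(j)}}$ around these two is a 3-cycle for all $j$, or a double transposition for all $j$. Then a subsequence converges, after equivalences, to a member of $\Efl$ or $\Ebi$, respectively, whose branch points are the given limits.
\end{lemma}

\begin{proof}
We pass to a subsequence along which the monodromy around the limit points is constant. It defines a cover $X_0$. The product of all local monodromies is the identity, so the monodromy group $G_0$ of $X_0$ is generated by the $N-2$ transpositions at the simple branch points. It contains the product $\tau_1\tau_2$ of the two colliding transpositions. Since $\tau_1\ne\tau_2$, the support of each of them lies in a cycle of $\tau_1\tau_2$, so both preserve the orbits of $G_0$. As $X_{f^{(j)}}$ is connected, $G_0$ is transitive. Being generated by transpositions, it equals $S_n$.

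Choose $R$ larger than the moduli of all limit points. By an equivalence we arrange that the function $\lambda$ on $X_{f^{(j)}}$ has zero sum on each fiber of $\mu$, and that $\max|\lambda|=1$ over the circle $|\mu|=R$. The maximum principle, applied to $\lambda$ and to $\lambda/\mu$, gives $|\lambda|\le\max(1,|\mu|/R)$ everywhere.

By Montel's theorem, a subsequence of these functions converges away from the limit points. The limit extends to a meromorphic function $\lambda_0$ on $X_0$ with the same bound. It is nonzero and has zero sum on each fiber, so it is not a function of $\mu$. Since $G_0=S_n$, there is no intermediate cover, and $\lambda_0$ and $\mu$ generate the function field of $X_0$. The polynomials $f^{(j)}$ converge to the minimal polynomial of $\lambda_0$, which is irreducible and has normalization $X_0$.
\end{proof}

\begin{proposition}\label{prop:type}
Let $Z$ be a planar component and let $f^{(0)}$ be a collision. For $(f,X)\in Z$ with $f$ close to $f^{(0)}$, let $\sigma$ be the monodromy of $X$ around a small disc that contains the two close critical values. Then:
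\begin{enumerate}
\item[1)] at a node collision, $\sigma$ is the identity;
\item[2)] at a flex collision, $\sigma$ is not a double transposition;
\item[3)] at a bitangent collision, $\sigma$ is not a 3-cycle.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $\sigma$ is not the identity. Its cycle type does not change when we continue $X$ while $f$ moves in $V$ within a small connected neighborhood of $f^{(0)}$. So we may replace $f^{(0)}$ by any nearby collision.

These collisions form a set of dimension $\dim V-1$. By Theorem~\ref{thm:generic}, its generic member is good or, in case 1), has $\delta+1\le\kappa$ independent nodes. Only finitely many covers have given branch points. So by Lemma~\ref{lem:cover} the critical values of the nearby collisions fill a set of dimension $\dim V-4$.

On the other hand, the members of $\Efl\cup\Ebi$ that are not good form a union of equivalence classes of dimension at most $\dim V-2$. Their branch points fill a set of dimension at most $\dim V-5$. We can therefore choose $f^{(0)}$ so that every member of $\Efl\cup\Ebi$ with the same critical values is good. In cases 2) and 3) this includes $f^{(0)}$ itself.

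Since $Z$ is planar, there are $f^{(j)}\in V^\circ_\delta$ with $f^{(j)}\to f^{(0)}$ at which the continuation of $X$ has the form $X_{\tilde f^{(j)}}$ with $\tilde f^{(j)}\in V$. By Lemma~\ref{lem:sard}, $T(f^{(j)})=T(\tilde f^{(j)})$, and we may assume that these spaces converge to some $T_0$. By Lemma~\ref{lem:compact} we may also assume that $\tilde f^{(j)}$ converges. Its limit is good, and it lies in $\Efl$ or $\Ebi$ according to the cycle type of $\sigma$.

Now Lemma~\ref{lem:limit} applies to both sequences with the same $T_0$. The two collisions are therefore of the same kind. This gives all three statements.
\end{proof}

\subsection{Degeneration into lines}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f_*$ be a product of $n$ generic lines $\ell_1,\dots,\ell_n$. We identify its nodes with the edges of the complete graph on $\{1,\dots,n\}$. Since $g\ge n-1$, we can choose a subgraph $\Gamma$ with $g+n-1\ge2n-2$ edges that contains a spanning wheel, that is, a cycle on $n-1$ vertices together with all edges to the last vertex. All degrees in $\Gamma$ are at least three, and $\Gamma$ stays connected when an edge is removed. The remaining $\delta$ nodes form $\Delta$, and $(f_*,\Delta)\in\cN$.

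Choose disjoint small discs $D_e$, $e\in\Gamma$, around the $\mu$-coordinates of the nodes $e$. A curve $f\in V$ near $(f_*,\Delta)$ has two critical values in each $D_e$. Let $Z$ be a planar component. It covers $V$, so we can choose $(f,X)\in Z$ over such an $f$.

\smallskip
\emph{Step 1: a transposition for each edge.} If we restore the node $e$ and keep the other nodes of $\Gamma$ smoothed, we reach a node collision. By Proposition~\ref{prop:type}, the monodromy of $X$ around $D_e$ is trivial. This holds for all $e$, so outside the discs $X$ consists of $n$ disjoint sheets, which we number. The two branch points in $D_e$ then have the same transposition $\tau(e)$.

The map $\tau$ determines $X$, and it does not change as $f$ moves in $V$ near $f_*$. Its image generates a transitive group, because $X$ is connected. For the cover $X_f$, with the sheets numbered like the lines, the corresponding map is $e\mapsto e$.

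\smallskip
\emph{Step 2: comparing two edges.} Let $e\ne e'$ be edges of $\Gamma$. Starting from $f_*$, we smooth only these two nodes. The lines involved are replaced by a curve $F$, which is a nodal cubic if $e,e'$ are adjacent and a pair of conics if they are disjoint. The normalization of $F$ is a cover with rational components and four branch points, $z_1,z_2\in D_e$ and $z_3,z_4\in D_{e'}$.

We move $z_2$ to $z_3$ along an arc that avoids $z_1$, $z_4$ and the other discs, leaves $D_e$ once, and enters $D_{e'}$ once. The cover follows this motion. Its limit is smooth, since the transpositions $e$ and $e'$ differ. Over $z_3$ the limit has one ramification point of index three if $e,e'$ are adjacent, and two of index two if they are disjoint.

The components are rational throughout. So the functions whose poles are bounded by those of $\mu$ form a space of constant dimension, and we can continue $\lambda$ along the motion. For every position of $z_2$, including the last, a generic choice of $\lambda$ and of the remaining lines gives a nodal curve with $n$ distinct points at infinity. The $\mu$-coordinates of its nodes differ from each other and from the $z_i$. The exceptional choices have positive complex codimension, so they can be avoided along the motion. We obtain a path in $\cN$ whose endpoint has a horizontal flex tangent if $e,e'$ are adjacent, and a horizontal bitangent if they are disjoint.

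By Lemma~\ref{lem:persist} there is a collision of this kind arbitrarily close to the endpoint. We approximate the path by a path in $V$ that ends near this collision, and continue $X$ along it. Each of the other edges of $\Gamma$ contributes two critical values. They stay in a tiny moving disc that contains no other critical value, so the monodromy of $X$ around this disc remains trivial.

Replacing $X$ by a trivial cover over these discs gives a cover branched only at $z_1,\dots,z_4$. It starts with the monodromies $\tau(e),\tau(e),\tau(e'),\tau(e')$ and is carried along by the motion. At the end, the monodromy of $X$ around $z_2$ and $z_3$ is therefore conjugate to $\tau(e)\tau(e')$. By Proposition~\ref{prop:type}, $\tau(e)$ and $\tau(e')$ are not disjoint if $e,e'$ are adjacent, and not adjacent if $e,e'$ are disjoint.

\smallskip
\emph{Step 3: conclusion.} By Lemma~\ref{lem:graph}, $\tau$ becomes the map $e\mapsto e$ after a renumbering of the sheets. So $X\cong X_f$, and $Z$ is the diagonal.

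In every other component of $\widehat V$, the pairs $(f,X_{\tilde f})$ thus lie in a proper algebraic subset, whose projection to $V$ is not dense. Hence, for a generic $f\in V$, every $\tilde f\in V$ with the same critical values satisfies $X_{\tilde f}\cong X_f$. By Theorem~\ref{thm:generic} and Lemma~\ref{lem:cover}, $\tilde f$ is equivalent to $f$.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Hermitian pencils and 2D-eigenvalues}

For Hermitian $A$ and $B$, the real 2D points of $A+\lambda B-\mu I$ are, up to the sign of $\lambda$, the 2D-eigenvalues of Lu, Su and Bai \cite{LSB}. Hermitian pairs are Zariski dense among all pairs, and $C=-I$ is only a normalization of a generic pencil. So for $n\ge5$, Theorem~\ref{thm:main} applies to almost all Hermitian pairs. We show that the data it needs can all be real.

\begin{theorem}\label{thm:real}
For every $n\ge2$ there is a nonempty open set of Hermitian pairs $(A,B)$ for which $A+\lambda B-\mu I$ has $n(n-1)$ real ZGV points. If $n\ge5$, then for almost all pairs in this set the $\mu$-coordinates of these real points determine the eigencurves up to equivalence.
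\end{theorem}

\begin{proof}
Real solutions of $f=f_\lambda=0$ with $f_\mu\fll\ne0$ persist under small Hermitian perturbations. So it suffices to find one pair with $n(n-1)$ such solutions. We construct it by induction, with $B$ nonsingular and having exactly one negative eigenvalue. We start from the $1\times1$ pair $(0,-1)$.

Let $(A,B)$ be such a pair of size $k$. Choose $\mu_0$ larger than its critical values and than the eigenvalues of $A$. For small $\varepsilon>0$, border the pencil to
\[
\begin{bmatrix}A+\lambda B-\mu I&\sqrt\varepsilon\,v\\ \sqrt\varepsilon\,v^H&\mu_0+\varepsilon\lambda-\mu\end{bmatrix}.
\]
The $k(k-1)$ old ZGV points persist. In the coordinate $\nu=(\mu-\mu_0)/\varepsilon$, and away from the poles of $R$ below, the new curve converges as $\varepsilon\to0$ to
\[
\nu=R(\lambda):=\lambda-v^H(A-\mu_0I+\lambda B)^{-1}v=\lambda-\sum_{j=1}^k\frac{r_j}{\lambda-a_j}.
\]
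The last form is obtained by diagonalizing $B$ and the definite matrix $A-\mu_0I$ by a congruence. The $a_j$ are real, and they are distinct because no 2D point has $\mu=\mu_0$. By the inertia of $B$ we may assume that $r_1<0<r_2,\dots,r_k$, and the choice of $v$ gives the $r_j$ arbitrary moduli.

Choose $r_1$ with $|r_1|>\max_j|a_j-a_1|^2$, and then choose $r_2,\dots,r_k$ small. The derivative
\[
R'(\lambda)=1+\sum_{j=1}^k\frac{r_j}{(\lambda-a_j)^2}
\]
has a zero near each of the points $a_1\pm\sqrt{|r_1|}$, and a zero on each side of $a_j$ for $j\ge2$. Its numerator has degree $2k$, so these $2k$ real zeros are simple. They give $2k$ new real ZGV points with $f_\mu\fll\ne0$, and $k(k-1)+2k=(k+1)k$.
\end{proof}

\subsection{Polynomial eigenvalue problems}

A discretized waveguide leads to a problem
\begin{equation}\label{eq:poly}
(L_0+\lambda L_1+\dots+\lambda^mL_m+\mu C)x=0
\end{equation}
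with $m=2$, see \cite{KPGP,Plestenjak}. Its linearizations are not generic pencils, but the proof of Theorem~\ref{thm:smooth} can be adapted. We assume that $L_m$ is nonsingular, and let $f$ be the determinant of the $n\times n$ matrix in \eqref{eq:poly} divided by $\det L_m$.

\begin{theorem}\label{thm:poly}
Let $m\ge2$ and $m(n-2)\ge3$. A generic problem \eqref{eq:poly} has $n(mn-1)$ critical values. They determine its eigencurves up to $\lambda\mapsto\alpha\lambda+\gamma$, among all problems of the same size and degree with nonsingular $L_m$. In particular, this holds for generic quadratic problems of size $n\ge4$.
\end{theorem}

\begin{proof}
In this proof $\lambda$ has degree $1$ and $\mu$ has degree $m$, and $\cP_k$ refers to this weighted degree. Then $f$ is an element of $\cP_{mn}$ that is monic of degree $mn$ in $\lambda$. A generic such polynomial comes from a problem \eqref{eq:poly}, see \cite[Sec.~1]{Beauville90}.

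Let $V$ be the set of these polynomials with $N=n(mn-1)$ distinct critical values, that is, those whose discriminant in $\lambda$ has $N$ simple roots. It is Zariski open. It is nonempty, as it contains $\varphi(\lambda)-\psi(\mu)$ for generic $\varphi$ and $\psi$ of degrees $mn$ and $n$. Lemmas~\ref{lem:T} and~\ref{lem:sard} hold for $V$, with $u\in\cP_{mn}$. It remains to recover $f\in V$ from the critical values and $T(f)$.

We shift $\mu$ so that no critical value is zero. Then $f(\lambda,\nu^m)$ is a smooth plane curve of degree $mn$ with $mN$ ZGV points. We apply \eqref{eq:noether} to it and average over the substitutions $\nu\mapsto\zeta\nu$, $\zeta^m=1$. This gives \eqref{eq:noether} for $f$, with $mn$ in place of $n$. In particular,
\begin{equation}\label{eq:inj}
\text{no nonzero element of $\cP_{mn-2}$ vanishes at all ZGV points of $f$.}
\end{equation}
The Euler--Jacobi theorem for the same curve, with numerator $\nu^{m-1}uh$, shows that $w(h)$ annihilates $T(f)$ for all $h\in\cP_k$, where $k=mn-m-3$. The elements of $\cP_{mn}$ that vanish at the ZGV points are spanned by $f$, $f_\lambda$ and $\lambda f_\lambda$. So
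\[
\dim T(f)^\perp=N-\dim\cP_{mn}+3=\tfrac12mn(n-1)-2(n-1)=\dim\cP_k,
\]
and $T(f)^\perp=W_k$. Our assumption says that $k\ge m$. As in \eqref{eq:descent}, we obtain $W_{k-m}=\{w\in W_k:Dw\in W_k\}$.

Suppose that a vector $\phi$ multiplies $W_{k-m}$ entrywise into $W_k$. Applying it to $w(1)$ gives $\phi_i=q(p_i)$ with $q\in\cP_k$. If $d=\deg q>m$, then $\lambda^{k+1-d}q$ has degree $k+1$ and agrees at all $p_i$ with an element of $\cP_k$, contrary to \eqref{eq:inj}. So the vectors $\phi$ with this property are exactly the value vectors of $\cP_m$.

Among them, the value vectors of $\cP_1$ are those whose first $m$ entrywise powers are again value vectors of $\cP_m$. Indeed, if $2\le\deg q\le m$, then some $q^j$ with $j\le m$ has degree in $(m,2m]$, and \eqref{eq:inj} applies because $2m\le mn-2$. Thus we know the span of $(1)_i$ and $(\lambda_i)_i$, and hence the ZGV points up to $\lambda\mapsto\alpha\lambda+\gamma$. They determine $f$ as at the end of the proof of Theorem~\ref{thm:smooth}.
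\end{proof}

\section{Conclusions}

For $n\ge5$, the critical values of a generic irreducible eigencurve with $\delta$ nodes determine it up to equivalence exactly when they outnumber its parameters. This gives the plane Hurwitz numbers in all remaining degrees, together with their analogues for nodal curves. For smooth curves the first-order sensitivities of the critical values lead to an explicit reconstruction, and the uniqueness extends to generic quadratic problems of size $n\ge4$.

We have not treated pencils with singular $B$, which correspond to the higher planarity strata of \cite{OS}. It also remains open how many of the critical values are needed, and whether the curve can be computed efficiently from the values alone.

\appendix
\section{Generic situation}

\begin{theorem}\label{thm:generic}
Let $n\ge5$.
\begin{enumerate}
\item[1)] If $\delta\le\kappa$, the nodes of a generic $f\in V_\delta$ are independent.
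\item[2)] If $\delta<\kappa$, the sets $\Efl$ and $\Ebi$ are nonempty, and their members that are not good form a set of dimension at most $\dim V_\delta-2$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Take generic lines $\ell_1,\dots,\ell_n$. The $\kappa$ points $\ell_i\cap\ell_j$ with $3\le i<j\le n$ are independent. Indeed, the product of the $n-4$ lines $\ell_k$ with $k\ge3$ and $k\ne i,j$ vanishes at all of these points except $\ell_i\cap\ell_j$.

Let $\Delta$ consist of $\delta$ of these points. Smoothing the other nodes of $\ell_1\cdots\ell_n$ gives members of $V_\delta$ whose nodes are close to $\Delta$, hence independent. Independence is a Zariski open condition, and $V_\delta$ is irreducible.

2) Since $\delta<\kappa$, we can choose $\Delta$ without the point $\ell_3\cap\ell_4$. Then $h=\ell_5\cdots\ell_n\in\cP_{n-4}$ vanishes on $\Delta$. Replace $\ell_1\ell_2\ell_3\ell_4$ by a nearby quartic $Q$, so that $Q,\ell_5,\dots,\ell_n$ are generic. The corresponding nodes of $f_0=Qh$, again denoted by $\Delta$, are still independent zeros of $h$. The node $q\in Q\cap\ell_5$ near $\ell_1\cap\ell_5$ is not in $\Delta$.

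For $\Efl$, let $L$ be a flex tangent of $Q$. For $\Ebi$, let $L$ be a line through $q$ that is tangent to $Q$ at another point. In both cases we denote the point of tangency by $p$. By genericity the tangency is ordinary, $h(p)\ne0$, and $L$ contains no node other than $q$. Choose projective coordinates in which $L$ is horizontal and which are otherwise generic. Then Lemma~\ref{lem:persist} applies to $(f_0,\Delta)$ and gives flex or bitangent collisions arbitrarily close to it.

These collisions satisfy conditions a) and b) of Definition~\ref{def:good}. By independence, there is a polynomial close to $h$ that vanishes at their nodes. In the flex case it satisfies c) because $h(p)\ne0$. In the bitangent case the two points of tangency are close to $p$ and $q$, where $\fll\ne0$, and c) holds because $h(p)\ne0=h(q)$.

All collisions near a good one are good, and they form a set of dimension $\dim V_\delta-1$. The good curves form a constructible subset of $\Efl$ and of $\Ebi$, and both sets are irreducible of this dimension. So the remaining curves form a set of smaller dimension.
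\end{proof}

\end{document}
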